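# Optimal Super-Samples from Reordered Kernel Herding

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal O(1/T)$ guarantee for kernel herding rests on an interior-point assumption that fails for the usual infinite-dimensional kernels. We remove the assumption by reordering a sufficiently long run of samples. For every bounded kernel and every target distribution, the first $T$ reordered samples, equally weighted, have error at most $C(d_0^2+\dots+d_{T-1}^2)^{1/2}/T$. Here $d_m$ are the Kolmogorov widths of the feature map and $C$ is an absolute constant. The order is found in expected polynomial time. We also prove matching lower bounds. For each kernel, the rate $\mathcal O(1/T)$ is attainable uniformly over targets, with samples from their supports, if and only if $\sum_m d_m^2<\infty$.

## 1 INTRODUCTION

Kernel herding [Chen, Welling and Smola, 2010] represents a distribution by a sequence of equally weighted points, so that a user may stop after any number $T$ of them. Proposition 1 of that paper bounds the error by $\mathcal O(1/T)$, provided that a ball around the mean embedding lies in the marginal polytope. For a continuous kernel on a compact space, this forces the feature space to be finite-dimensional [Bach, Lacoste-Julien and Obozinski, 2012]. Without the assumption, the general guarantee is $\mathcal O(1/\sqrt T)$.

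Harvey and Samadi [2014] observed that herding is an instance of the Steinitz problem of ordering vectors so that their partial sums stay small. They replaced the greedy order by a better one, and we follow that idea. For $n$ vectors in the unit ball of $\mathbb R^D$, bounds on the partial sums involving $\log n$ [Banaszczyk, 2012, Dutta, Jha and Jiang, 2026] were recently improved to the optimal $\mathcal O(\sqrt D)$ [OpenAI, 2026]. These bounds grow with the dimension.

In infinite dimensions, Banaszczyk [1990] proved a rearrangement theorem for nuclear spaces. Discrepancy and thinning methods give good equal-weight summaries of a size chosen in advance, generally with logarithmic losses or for special kernels [Karnin and Liberty, 2019, Dwivedi and Mackey, 2024]. Greedy quadrature attains the optimal Sobolev rates for regular targets if its weights are optimized [Karvonen and Santin, 2026]. For equal weights, Denktaş [2026] proved the optimal rate $\sqrt{\log T}/T$ for the greedy rule with the uniform target on the circle and kernels like the second Bernoulli polynomial.

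Our main result is a single bound for all bounded kernels and all targets, with no logarithmic loss. It gives $\mathcal O(1/T)$ at every $T$ as soon as the widths of the feature map are square summable. On bounded subsets of $\mathbb R^D$ this covers the Gaussian kernel and all Sobolev kernels of order $s>D$. The resulting constant is optimal, up to an absolute factor, for every individual kernel. The $\mathcal O(\sqrt D)$ Steinitz bound is the finite-dimensional case, and our proof does not use it. The guarantee concerns the reordered samples, and we make no new claim about the greedy order.

## 2 REORDERED KERNEL HERDING

### 2.1 Herding and Widths

Let $\phi:\mathcal X\to\mathcal H$ be a bounded measurable map into a separable real Hilbert space, with kernel $\langle\phi(x),\phi(x')\rangle$. For a distribution $p$ put $\mu_p=\mathbb E_{x\sim p}\,\phi(x)$. Herding iterates

$$x_{t+1}\in\operatorname*{argmax}_{x\in\mathcal X}\langle w_t,\phi(x)\rangle,\qquad w_{t+1}=w_t+\mu_p-\phi(x_{t+1}). \tag{1}$$

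The error of any sequence of points is

$$\mathcal E_T=\Big\|\mu_p-\frac1T\sum_{t=1}^T\phi(x_t)\Big\|.$$

This is the largest integration error over the unit ball of the RKHS. We measure the size of the feature map by

$$d_m=\inf_{V}\ \sup_{x\in\mathcal X}\operatorname{dist}(\phi(x),V),\qquad \beta_T=\Big(\sum_{m=0}^{T-1}d_m^2\Big)^{1/2},$$

where $V$ ranges over affine subspaces of dimension at most $m$. The widths $d_m$ are non-increasing, and so is $\beta_T^2/T$. The symbols $\lesssim$ and $\mathcal O(\cdot)$ hide only absolute constants in the proofs.

### 2.2 Convergence without an Interior Point

**Proposition 1** *There is an absolute constant $C$ with the following property. Any points $x_1,\dots,x_n\in\mathcal X$ can be reordered so that, for every distribution $p$,*

$$\mathcal E_T\le \mathcal E_n+C\,\frac{\beta_T}{T}\qquad\text{for all }1\le T\le n. \tag{2}$$

*A randomized algorithm computes such an order from the kernel matrix. Its output is always valid. It uses an expected number $n^{\mathcal O(1)}$ of arithmetic operations, coin tosses and box-constrained least-squares solves.*

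Note that $\mathcal E_n$ does not depend on the order. The proposition follows from a Steinitz-type lemma, proved in Sections 2.3–2.6.

**Lemma 2** *The vectors $c_i=\phi(x_i)-\frac1n\sum_{j=1}^n\phi(x_j)$ can be ordered so that all partial sums have norm $\mathcal O(\beta_n)$. The order can be computed as in Proposition 1.*

**Proof of Proposition 1** Put $n_0=n$ and $n_{j+1}=\lfloor n_j/2\rfloor$. For $j=0,1,\dots$, while $n_j\ge1$, reorder the first $n_j$ points by Lemma 2. Let $\hat\mu_T$ be the mean feature of the first $T$ points in the final order.

The steps after step $j$ permute only the first $n_{j+1}$ points. If $\max(1,n_{j+1})\le T\le n_j$, then $T\ge n_j/3$, and hence $\|\hat\mu_T-\hat\mu_{n_j}\|\lesssim\beta_{n_j}/n_j$. Since $n_i\ge2^{j-i}T$ for $i\le j$,

$$\|\hat\mu_T-\hat\mu_n\|\lesssim\sum_{i\le j}\frac{\beta_{n_i}}{n_i}\le\sum_{i\le j}\frac{\beta_T}{\sqrt{Tn_i}}\lesssim\frac{\beta_T}{T}.$$

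The triangle inequality gives (2). ■

**Corollary 3** *Let $p$ be any distribution.*

*(i) Run (1) for $n$ steps from $w_0=0$ and reorder the samples. Then $\mathcal E_T\lesssim\beta_T/T$ for all $T\le\sqrt n$. Another initialization adds at most $2\|w_0\|/n$.*

*(ii) If $d_m\to0$, one infinite sequence satisfies $\mathcal E_T\lesssim\beta_T/T$ for all $T$. It can be taken in any set of full measure. In particular, $\mathcal E_T\lesssim\beta_\infty/T$ if $\sum_m d_m^2<\infty$.*

**Proof** (i) The choice of $x_{t+1}$ gives $\|w_{t+1}\|^2\le\|w_t\|^2+4d_0^2$. Therefore $n\mathcal E_n=\|w_n-w_0\|\le2\|w_0\|+2d_0\sqrt n$. Now use (2) and $d_0\le\beta_T$.

(ii) Replace $\mathcal X$ by the given set, which does not increase the widths. Independent samples from $p$ have $\mathbb E\,\mathcal E_n^2\le d_0^2/n$. By (2), for each $n$ some list therefore satisfies the claim for all $T\le\sqrt n$.

Since $\phi$ is bounded and $d_m\to0$, the set $\phi(\mathcal X)$ is precompact. Along a diagonal subsequence of the lists, the $t$-th feature vector converges for each $t$ to a limit $y_t$. The limits satisfy the claim for every $T$. Choosing $x_t$ with $\|\phi(x_t)-y_t\|\le2^{-t}d_0$ adds at most $d_0/T$ to the error. ■

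### 2.3 Cancelling Sampling Noise

We now fix the vectors of Lemma 2 and write $\beta=\beta_n$. Unless they all vanish, we may scale so that $\max_i\|c_i\|=1$. Then $\beta\ge1/2$. The widths of $\{c_i\}$ with respect to linear subspaces are at most $2d_m$.

For $A\subseteq\{1,\dots,n\}$ define

$$c(A)=\sum_{i\in A}c_i,\qquad Z_A=\Big\{\sum_{i\in A}z_ic_i:|z_i|\le1\Big\},\qquad h_A(\theta)=\sum_{i\in A}|\langle\theta,c_i\rangle|.$$

Since $h_A$ is the support function of $Z_A$,

$$\operatorname{dist}(u,\eta Z_A)=\sup_{\|\theta\|\le1}\big[\langle\theta,u\rangle-\eta h_A(\theta)\big]. \tag{3}$$

An error lying in a small multiple of $Z_A$ can be cancelled by slightly biasing a random choice from $A$. We measure what cannot be cancelled by ridge leverage scores. With $S_A=\sum_{i\in A}c_i\otimes c_i$ and $\Lambda=\{2^j:j\in\mathbb Z,\ |j|\le\lceil\log_2n\rceil\}$, put

$$\tau_i(A,\lambda)=\langle c_i,(S_A+\lambda)^{-1}c_i\rangle,$$

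$$\pi_i(A)=\frac1n+\sum_{\lambda\in\Lambda}\lambda\min\{1,\tau_i(A,\lambda)\}^4,\qquad \rho(A)^2=\sum_{i\in A}\pi_i(A).$$

In the first two definitions $i$ need not belong to $A$. Both $\tau_i$ and $\pi_i$ are non-increasing in $A$, and $\tau_i$ is non-increasing in $\lambda$.

The next lemma refines the determinant argument familiar from linear bandits [Abbasi-Yadkori, Pál and Szepesvári, 2011].

**Lemma 4** *If $i_1,\dots,i_t$ are distinct and $A_k\supseteq\{i_{k+1},\dots,i_t\}$ for each $k$, then $\sum_k\pi_{i_k}(A_k)\lesssim\beta^2$.*

**Proof** Fix $\alpha\in(0,1]$. Let $\lambda_k(\alpha)$ be the largest $\lambda\in\Lambda$ with $\tau_{i_k}(A_k,\lambda)\ge\alpha$, or $0$ if there is none. Suppose that the $q$-th largest of these numbers, $\lambda_{(q)}$, is positive. Let $S$ be the sum of $c_i\otimes c_i$ over the indices giving the $q$ largest numbers, and let $s_1\ge s_2\ge\cdots$ be its eigenvalues.

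Build $S$ by adding its terms in decreasing order of $k$. Each addition multiplies $\det(I+S/\lambda_{(q)})$ by at least $1+\alpha$. Hence

$$\frac{q\alpha}2\le\sum_{j\le q}\log\Big(1+\frac{s_j}{\lambda_{(q)}}\Big)\le3\sum_{j\le q}\Big(\frac{s_j}{\lambda_{(q)}}\Big)^{1/3}.$$

The widths give $\sum_{j>m}s_j\le4qd_m^2$. Thus $s_j\le8qb_j/j$, where $b_j=d_{\lfloor j/2\rfloor}^2$. Writing $(b_j/j)^{1/3}=(j^{1/2}b_j)^{1/3}j^{-1/2}$ and applying Hölder's inequality,

$$\lambda_{(q)}\lesssim\alpha^{-3}q^{-2}\Big(\sum_{j\le q}(b_j/j)^{1/3}\Big)^3\lesssim\alpha^{-3}q^{-3/2}\sum_{j\le q}j^{1/2}b_j.$$

Summing over $q$ gives $\sum_k\lambda_k(\alpha)\lesssim\alpha^{-3}\sum_{j\le n}b_j\lesssim\alpha^{-3}\beta^2$. Finally, because $\Lambda$ is geometric,

$$\pi_{i_k}(A_k)\le\frac1n+\int_0^14\alpha^3\cdot2\lambda_k(\alpha)\,d\alpha.$$

Summing over $k$ completes the proof. ■

The second lemma bounds an offset Rademacher complexity, in the spirit of Liang, Rakhlin and Sridharan [2015]. Its proof combines the contraction argument used to sparsify zonotopes [Talagrand, 1990] with the walk of Lovett and Meka [2015].

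**Lemma 5** *For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, such that the following hold.*

*(i) For all $i$, $A$ and $\theta$,*

$$|\langle\theta,c_i\rangle|\le\eta h_A(\theta)+C_\eta\sqrt{\pi_i(A)}\,\|\theta\|.$$

*(ii) If $\zeta_i\in[-1,1]$ are independent with mean zero, and $f(v)=v$ or $f(v)=|v|$, then*

$$\mathbb E\sup_{\|\theta\|\le1}\Big[\sum_{i\in A}\zeta_if(\langle\theta,c_i\rangle)-\eta h_A(\theta)\Big]\le C_\eta\,\rho(A).$$

**Proof** (i) Let $a=\operatorname{dist}(c_i,\eta Z_A)\le1$. By (3) it suffices to show that $\pi_i(A)\ge\eta^8a^2/2$. This is clear if $a^2\le1/n$. Otherwise choose $\lambda\in\Lambda$ with $a^2/2<\lambda\le a^2$, and put $u=(S_A+\lambda)^{-1}c_i$. Then

$$c_i=\sum_{j\in A}\langle u,c_j\rangle c_j+\lambda u,\qquad \sum_{j\in A}\langle u,c_j\rangle^2+\lambda\|u\|^2=\tau_i(A,\lambda).$$

If $\tau_i(A,\lambda)\le\eta^2$, these identities give $a^2\le\lambda^2\|u\|^2\le\lambda\eta^2<a^2$. So $\tau_i(A,\lambda)>\eta^2$, as required.

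(ii) We use the contraction inequality with an additive term [Meir and Zhang, 2003, Lemma 5]. For independent random signs $\sigma_i$, functions $f_i$ with Lipschitz constant $M$, and real functions $\Psi,v_i$ of $\theta$, it states that

$$\mathbb E\sup_\theta\Big[\Psi+\sum_i\sigma_if_i(v_i)\Big]\le\mathbb E\sup_\theta\Big[\Psi+M\sum_i\sigma_iv_i\Big].$$

Symmetrize with an independent copy of $\zeta$ and apply this with $M=2$. Then use Jensen's inequality to replace $\sigma_i$ by $\sqrt{\pi/2}\,g_i$, where $g$ is a standard Gaussian vector in $\mathbb R^A$. By (3), the expectation in (ii) is at most

$$\sqrt{2\pi}\ \mathbb E\operatorname{dist}\Big(\sum_{i\in A}g_ic_i,\ \eta'Z_A\Big),\qquad\eta'=\eta/\sqrt{2\pi}.$$

Let $\Gamma$ be the Gram matrix of $(c_i)_{i\in A}$. For $\lambda\in\Lambda$, let $P_\lambda$ be its spectral projection for $[\lambda,2\lambda)$. The remaining eigenvalues are below $1/n$. Realize the vectors $P_\lambda g$ as the values at time one of independent standard Brownian motions $B^\lambda$ in the ranges of the $P_\lambda$.

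We build $z\in[-\eta',\eta']^A$, starting from $0$. There is one phase of unit length for each $\lambda$, in decreasing order of $\lambda$. Coordinate $i$ is frozen once $|z_i|=\eta'$. In phase $\lambda$ let $dz=Q\,dB^\lambda$, where $Q$ projects orthogonally onto the vectors in the range of $P_\lambda$ that vanish on the frozen coordinates. The projection is updated whenever a coordinate freezes.

Each $z_i$ is a continuous martingale. By the end of phase $\lambda$ its quadratic variation is at most

$$\sum_{\lambda'\ge\lambda}(P_{\lambda'})_{ii}\le2\big(\Gamma(\Gamma+\lambda)^{-1}\big)_{ii}=2\tau_i(A,\lambda).$$

So it is frozen by then with probability at most $2\exp(-\eta'^2/(4\tau_i))\le C'_\eta\tau_i^4$, where $\tau_i=\tau_i(A,\lambda)\le1$.

We have $P_\lambda(g-z)=\int_0^1(P_\lambda-Q)\,dB^\lambda$. The projection $P_\lambda-Q$ has rank at most the number of frozen coordinates. Itô's isometry now gives

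$$\mathbb E\Big\|\sum_{i\in A}(g_i-z_i)c_i\Big\|^2\le\frac{|A|}n+\sum_{\lambda\in\Lambda}2\lambda\sum_{i\in A}C'_\eta\tau_i(A,\lambda)^4\le(1+2C'_\eta)\,\rho(A)^2.$$

This proves (ii). ■

### 2.4 The Reordering Procedure

We arrange the indices in cells around a circle and refine the arrangement in rounds. In each round, every cell sends about a quarter of its movable indices to each side, and a new cell forms between any two old ones. On the partial sums this acts like the corner cutting of Chaikin [1974]. Small biases cancel most of the noise of the previous round.

Fix $\kappa=1/400$ and $\epsilon=\kappa/40$. Let $\operatorname{res}_A(u)$ be $u$ minus its nearest point in $\kappa Z_A$. This *residual* $r=\operatorname{res}_A(u)$ satisfies

$$\|r\|^2+\kappa h_A(r)=\langle r,u\rangle. \tag{4}$$

**Cells.** A cell $(A,F)$ consists of a *pool* $A$ of movable indices and a *core* $F$ of at most $K$ fixed indices, where $K$ is an absolute constant. In each round the pools and cores partition $\{1,\dots,n\}$. A cell carries an entry value $W^-$, an exit value $W^+$ and two vectors $Y^\pm$, with

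$$W^+-W^-=c(A)+c(F),\qquad W^\pm-Y^\pm\in\kappa Z_A. \tag{5}$$

The exit value of a cell is the entry value of the next. Round $0$ has the single cell $(\{1,\dots,n\},\emptyset)$, with $W^\pm=Y^\pm=0$.

For each cell define its center $X$ and its two *aims* $U^\pm$ by

$$X=\tfrac12(Y^-+Y^+),\qquad U^\pm=\tfrac12Y^\pm+\tfrac12\Big(X\pm\tfrac12\operatorname{res}_A(c(F))\Big). \tag{6}$$

By (5), $U^\pm$ differs from $W^\pm\mp\frac14c(A)$ by an element of $\frac54\kappa Z_A$. We can therefore write

$$U^\pm=W^\pm\mp\sum_{i\in A}q_i^\pm c_i,\qquad |q_i^\pm-\tfrac14|\le2\kappa.$$

**Junctions.** A junction is a pair of consecutive cells $(A,F)$, $(A',F')$. In round $0$ the single cell is paired with itself. The index set of the junction is $N=A\cup A'$. Its *inner aims* $U,U'$ are the aim $U^+$ of the left cell and the aim $U^-$ of the right cell. Its four *weights* are the functions

$$\omega_i=1,\qquad\omega_i=\pi_i(N),\qquad\omega_i=|\langle U,c_i\rangle|,\qquad\omega_i=|\langle U',c_i\rangle|.$$

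We write $\omega(B)=\sum_{i\in B}\omega_i$.

**One round.** Each pool $A$ is split as follows. For each weight of the at most two junctions containing its cell, take the $K/8$ heaviest indices of $A$, or all of $A$ if it is smaller. Let $G$ be the union of these sets. Independently, put each $i\in A\setminus G$ in $A^-$ with probability $q_i^-$, in $A^+$ with probability $q_i^+$, and in $A^0$ otherwise.

The cell survives as $(A^0,F)$. Its new entry and exit values are

$$W^-+c(A^-)=:U^-+\xi^-,\qquad W^+-c(A^+)-c(G)=:U^++\xi^+.$$

These equations define the *noises* $\xi^\pm$, which lie in $Z_A$. Between this cell and the next we create the cell $(A^+\cup A'^-,G)$. Its entry and exit values are those required by its neighbors.

Every boundary value now has the form $U+\xi$, an aim plus a noise. At such a boundary of a cell with new pool $B$, we set

$$Y=U+\operatorname{res}_B(\xi). \tag{7}$$

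Then (5) holds for all cells of the new round.

**Good splits.** We call a split of $A$ *good* if the following hold for each junction containing its cell, with index set $N$, for each weight $\omega$ of that junction, and for all $\theta$:

$$\omega(A^\pm\cup G)\ge\tfrac18\,\omega(A), \tag{8}$$

$$\big|h_{A^\pm}(\theta)-\tfrac14h_A(\theta)\big|,\ \ \big|h_{A^0}(\theta)-\tfrac12h_A(\theta)\big|\ \le\ \tfrac1{80}h_N(\theta)+C_0\rho(N)\|\theta\|, \tag{9}$$

$$|\langle\theta,\xi^\pm\rangle|\le\epsilon h_N(\theta)+C_0\rho(N)\|\theta\|. \tag{10}$$

**Lemma 6** *For suitable absolute constants $K$ and $C_0$, each split is good with probability at least $1/2$, whatever the current arrangement.*

**Proof** For $i\in A\setminus G$ we have $\omega_i\le8\omega(A)/K$. So $\omega(A^\pm\cup G)$ has mean at least $\omega(A)/5$ and variance at most $8\omega(A)^2/K$. If $K$ is a large multiple of $8$, Chebyshev's inequality shows that the at most 16 conditions (8) all hold with probability at least $3/4$.

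Put $v_i=\langle\theta,c_i\rangle$. Let $B$ be one of $A^-,A^0,A^+$, with probabilities $q_i$ and nominal fraction $\bar q\in\{\frac14,\frac12\}$. Let $\zeta_i=1_{i\in B}-q_i$ on $A\setminus G$, and $\zeta_i=0$ elsewhere. Then

$$h_B(\theta)-\bar qh_A(\theta)=\sum_{i\in N}\zeta_i|v_i|+\sum_{i\in A}(q_i-\bar q)|v_i|-\sum_{i\in G}q_i|v_i|.$$

For $B=A^\pm$ we also have $|\langle\theta,\xi^\pm\rangle|\le|\sum_i\zeta_iv_i|+h_G(\theta)$.

Apply Lemma 5(ii) to $N$ and $\pm\zeta$ with $\eta=\epsilon/2$. The suprema there are nonnegative, so Markov's inequality applies. With probability at least $3/4$, for all choices of $B$ and $N$ and all $\theta$, both $|\sum_i\zeta_iv_i|$ and $|\sum_i\zeta_i|v_i||$ are at most

$$\tfrac\epsilon2h_N(\theta)+\mathcal O(\rho(N))\|\theta\|.$$

Lemma 5(i) with $\eta=\epsilon/(2K)$ gives the same bound for $h_G(\theta)$. Since $|q_i-\bar q|\le4\kappa$ and $4\kappa+\epsilon\le1/80$, conditions (9) and (10) follow. ■

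### 2.5 Bounding the Partial Sums

**Proof of Lemma 2 (the bound)** Perform $L=2+\lceil\log_{8/7}n\rceil$ rounds with good splits.

Each junction after round $0$ consists of a surviving cell and a new cell. Its parent is the junction at which the new cell was created. Fix a junction of round $L$, and number its chain of ancestors $0,\dots,L$ by their rounds. At each step of the chain one cell survives on its side, and the other is replaced by a new cell.

Let $N_0\supseteq\dots\supseteq N_L$ be the index sets and $U_l,U_l'$ the inner aims. Put

$$h_l=h_{N_l},\qquad\rho_l=\rho(N_l),\qquad\delta_l=\sum_{j\le l}2^{j-l}\rho_j,\qquad J_l(y)=\|y\|^2+64\,h_l(y).$$

The functions $J_l$ are convex.

*Step 1: the total cost along the chain.* For $l\ge1$ the pools $A,A'$ of junction $l$ are disjoint, and $N_{l+1}$ omits $A^-\cup G$ and $A'^+\cup G'$. By (8), each weight of junction $l$ satisfies

$$\omega(N_{l+1})\le\tfrac78\,\omega(N_l). \tag{11}$$

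The constant weight shows that $N_L=\emptyset$. The weight $\pi_i(N_l)$ shows that $\rho_l^2\le8\sum_{i\in N_l\setminus N_{l+1}}\pi_i(N_l)$ for $1\le l<L$. List the indices in the order in which they leave the chain and apply Lemma 4. That lemma also gives $\rho_0^2\lesssim\beta^2$. Hence

$$\sum_l\delta_l^2\le4\sum_l\rho_l^2\lesssim\beta^2. \tag{12}$$

For $j\ge1$, let $F_j\subseteq N_{j-1}$ be the core of the new cell of junction $j$. Let $l(j)$ be the last junction of the chain containing that cell, and put

$$\gamma_j=\sum_{i\in F_j}\pi_i(N_{l(j)}).$$

A later new cell on the same side appears only after junction $l(j)$, so its core lies in $N_{l(j)}$. Apply Lemma 4 to each side $K$ times, taking at most one index from each core each time. This gives

$$\sum_j\gamma_j\lesssim\beta^2. \tag{13}$$

*Step 2: neighboring pools are comparable.* Fix a unit vector $\theta$. Let $a_l,b_l$ be the values of $h_B(\theta)$ for the two pools $B$ of junction $l$. Put

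$$\Delta(a,b)=|a-b|-\tfrac12(a+b),\qquad\Delta_l=\Delta(a_l,b_l).$$

Then $\Delta_0\le0$. Suppose, by symmetry, that the cell belonging to $a_l$ survives. By (9),

$$|a_{l+1}-\tfrac12a_l|\le e,\qquad|b_{l+1}-\tfrac14(a_l+b_l)|\le2e,\qquad e=\tfrac1{80}(a_l+b_l)+C_0\rho_l.$$

The function $\Delta$ is $\frac32$-Lipschitz in each variable. Since $3a+b\ge2(a+b)-|a-b|$, it also satisfies

$$\Delta\big(\tfrac a2,\tfrac{a+b}4\big)=\tfrac14|a-b|-\tfrac18(3a+b)\le\tfrac38\Delta(a,b)-\tfrac1{16}(a+b).$$

As $\frac92\cdot\frac1{80}<\frac1{16}$, we obtain $\Delta_{l+1}\le\frac38\Delta_l+\frac92C_0\rho_l$, and so $\Delta_l\lesssim\delta_l$.

Now $h_l(\theta)\le a_l+b_l=4\min(a_l,b_l)+2\Delta_l$. Also $h_{l+1}(\theta)\ge b_{l+1}\ge\frac15h_l(\theta)-2C_0\rho_l$. Therefore, for either pool $B$ of junction $l\ge1$ and every $\theta$,

$$h_{l-1}(\theta)\le20\,h_B(\theta)+\mathcal O(\delta_l)\|\theta\|. \tag{14}$$

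*Step 3: residuals are small.* Let $B$ be a pool of junction $l\ge1$ and let $r=\operatorname{res}_B(u)$. Suppose that $\langle r,u\rangle\le\epsilon h_{l-1}(r)+t\|r\|$ for some $t\ge0$. By (4), (14) and $\kappa=40\epsilon$,

$$\|r\|^2+\epsilon h_{l-1}(r)\le\big(t+\mathcal O(\delta_l)\big)\|r\|.$$

Thus $J_l(r)\lesssim t^2+\delta_l^2$.

For a noise $\xi$ from either pool of junction $l-1$, condition (10) allows $t=C_0\rho_{l-1}$. For a core $F_j$ present in junction $l$, Lemma 5(i) with $\eta=\epsilon/K$ allows $t^2\lesssim\sum_{i\in F_j}\pi_i(N_l)\le\gamma_j$. Hence

$$J_l(\operatorname{res}_B(\xi))\lesssim\delta_l^2,\qquad J_l(\operatorname{res}_B(c(F_j)))\lesssim\delta_l^2+\gamma_j. \tag{15}$$

*Step 4: errors add in squares.* Let $k<l$, $V\in\{U_k,U_k'\}$ and $E\in4Z_{N_k}$. Then $2\langle V,E\rangle\le8h_k(V)$. Moreover $h_l(V)\le\frac78h_k(V)$. This follows from (11) if $k\ge1$, and from $V=0$ if $k=0$. Expanding the square gives

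$$J_l(V+E)\le J_k(V)+J_l(E). \tag{16}$$

Put $m_l=\max\{J_l(U_l),J_l(U_l')\}$, so that $m_0=0$. Consider either cell $(B,F)$ of junction $l\ge1$. Its inner aim (6) is the average of two vectors, which we bound in turn.

The first is the vector $Y$ at the boundary shared by the two cells. By (7), it equals $U_{l-1}$ or $U_{l-1}'$ plus a noise residual, which lies in $(1+\kappa)Z_{N_{l-1}}$. By (15) and (16),

$$J_l(Y)\le m_{l-1}+\mathcal O(\delta_l^2). \tag{17}$$

The second is $X_l\pm r/2$, where $r=\operatorname{res}_B(c(F))$ and $X_j$ denotes the center of this cell in round $j$. Suppose the cell was new in junction $k+1$. For the initial cell take $k=0$, and note that $r=0$. The two aims of a cell average to its center, so (7) gives

$$X_{k+1}=\tfrac12(U_k+U_k')+v_{k+1},\qquad X_j=X_{j-1}+v_j\quad(k+1<j\le l).$$

Here each $v_j$ is the average of two noise residuals covered by (15), so $J_j(v_j)\lesssim\delta_j^2$.

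When an index $i$ leaves the pool of the cell, the midpoint $\frac12(W^-+W^+)$ changes by $\pm c_i/2$. Each index leaves at most once. Together with (5), this shows that

$$X_l-X_j\in(\tfrac12+2\kappa)Z_{N_j}\subseteq Z_{N_j}\qquad(k<j\le l).$$

For $v=\sum_{j=k+1}^lv_j$ it follows that

$$\|v\|^2=\sum_j\big(\|v_j\|^2+2\langle v_j,X_l-X_j\rangle\big)\le\sum_j\big(\|v_j\|^2+2h_j(v_j)\big).$$

Also $h_l(v)\le\sum_jh_j(v_j)$. Therefore $J_l(v)\lesssim\sum_{j=k+1}^l\delta_j^2$.

Both $v_{k+1}$ and $r$ lie in $(1+\kappa)Z_{N_k}$, and $v-v_{k+1}=X_l-X_{k+1}$ lies in $Z_{N_k}$. Hence $E=v\pm r/2$ lies in $4Z_{N_k}$. Furthermore $J_l(E)\le2J_l(v)+J_l(r)$. The vector $X_l\pm r/2$ is the average of $U_k+E$ and $U_k'+E$. Convexity, (15) and (16) give

$$J_l(X_l\pm r/2)\le m_k+\mathcal O\Big(\gamma_{k+1}+\sum_{j=k+1}^l\delta_j^2\Big). \tag{18}$$

Let $C_1$ be the larger of the constants in (17) and (18). By convexity and induction on $l$,

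$$m_l\le C_1\sum_{j=1}^l(\delta_j^2+\gamma_j).$$

By (12) and (13), $m_l\lesssim\beta^2$.

*Step 5: the order.* In round $L$ all pools are empty, so $W^\pm=Y^\pm$. The final junction was arbitrary, so (17) shows that every boundary value has norm $\mathcal O(\beta)$. List the cores around the circle, starting at any boundary. Each partial sum is a difference of two boundary values plus at most $K$ of the vectors $c_i$. Its norm is therefore $\mathcal O(\beta)$. ■

### 2.6 Finding the Order

Conditions (9) and (10) involve all $\theta$, and we do not know how to test them efficiently. We instead test only the instances that the proof uses and redraw when one fails, in the spirit of Moser and Tardos [2010].

**Proof of Lemma 2 (the running time)** Step 2 treats each $\theta$ separately. Step 3 uses (10) and (14) only when $\theta$ is one of the residuals in (6) or (7). It therefore suffices to test (8) for all splits, and to test (9) and (10) for all splits at all of these residuals.

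There are $\mathcal O(2^L)=n^{\mathcal O(1)}$ splits and residuals. We store vectors as linear combinations of the $c_i$. Each residual takes one box-constrained least-squares solve, and these solutions supply the coefficients needed for $q_i^\pm$. So drawing and testing a whole run takes polynomially many operations.

Place the cells of round $l$ at the multiples of $2^{-l}$ in $\mathbb R/\mathbb Z$, with surviving cells keeping their positions. The law of a split, and the conditions for it to be good, depend only on its cell and the two neighbors. For a cell of round $l$, these three are determined by the cells and splits of round $l-1$ within distance $2^{-(l-1)}$. Write $u\prec v$ for the transitive closure of this dependence between splits. The predecessors of $v$ in round $k$ lie at distance less than $2\cdot2^{-k}$, so there are at most four of them.

Draw all splits, round by round. While some test fails, reject a failing split and redraw it and all its successors, again round by round. A good draw is never rejected, and by Lemma 6 each draw is good with conditional probability at least $1/2$.

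Let $f_v$ be the expected number of rejections of $v$ within any fixed number of iterations. The expected number of draws of $v$ is $1+f_v+\sum_{u\prec v}f_u$, so

$$f_v\le\tfrac12\Big(1+f_v+\sum_{u\prec v}f_u\Big).$$

By induction, $f_v\le5^l$ in round $l$. By monotone convergence, the expected total number of rejections is at most $\sum_{l<L}10^l=n^{\mathcal O(1)}$. ■

## 3 OPTIMALITY AND EXAMPLES

### 3.1 The Best Constant for a Given Kernel

Let $S(\phi)\in[0,\infty]$ be the infimum of all $S$ with the following property: every finitely supported $p$ admits an infinite sequence in its support with $\mathcal E_T\le S/T$ for all $T$. This is the setting in which super-samples are selected from a data set or an MCMC run.

**Proposition 7** *Every bounded feature map satisfies*

$$\frac{\beta_\infty}{\sqrt{12}}\le S(\phi)\lesssim\beta_\infty.$$

*In particular, $S(\phi)$ is finite if and only if $\sum_md_m^2<\infty$.*

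**Proof** The upper bound is Corollary 3(ii), applied to the support of $p$.

For the lower bound, fix $\alpha\in(0,1)$ and $M$ with $d_{M-1}>0$. Choose points $y_0,\dots,y_M$ successively, so that $\phi(y_m)$ has distance $\ell_m\ge\alpha d_{m-1}$ from the affine hull of the previous feature vectors. Put $u_m=\phi(y_m)-\phi(y_0)$, and let $e_1,\dots,e_M$ be their Gram–Schmidt orthonormalization. For a large integer $Q$, let $p$ give mass $Q^{-m}$ to $y_m$ for $1\le m\le M$, and the remaining mass to $y_0$.

Consider a sequence in the support for which $T\mathcal E_T$ is bounded. Its unnormalized error vector is

$$w_T=\sum_{m=1}^M\nu_m(T)\,u_m,\qquad\nu_m(T)=TQ^{-m}-\#\{t\le T:x_t=y_m\}.$$

The $u_m$ are linearly independent. So each $\nu_m$ is bounded, and $y_m$ has frequency $Q^{-m}$. Furthermore,

$$\langle w_T,e_m\rangle=\ell_m\nu_m(T)+\sum_{j>m}\nu_j(T)\langle u_j,e_m\rangle.$$

Cut time into blocks of length $Q^m$. Asymptotically, all but a fraction $2/Q$ of the blocks contain no $y_j$ with $j>m$. On such a block the last sum varies by at most $4d_0/Q$, while $\nu_m(T)$ runs modulo one through all multiples of $Q^{-m}$. The root mean square of $\langle w_T,e_m\rangle$ over the block is therefore at least $\ell_m/\sqrt{12}-\mathcal O(d_0/Q)$.

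Average over time, sum over $m$ and let $Q\to\infty$. This gives $S(\phi)^2\ge\frac{\alpha^2}{12}\sum_{m<M}d_m^2$. Now let $\alpha\to1$ and take the supremum over $M$. ■

### 3.2 Finite Horizons

The growth of $\beta_T$ cannot be improved either, whatever the decay of the widths.

**Proposition 8** *Let $a_0\ge a_1\ge\cdots$ tend to $0$. There are a feature map with $d_m\le a_m$ and a target $p$ such that every sequence in $\mathcal X$ satisfies, for every $T$,*

$$\max_{t\le T}\,t\,\mathcal E_t\ge\frac18\Big(\sum_{m<T}a_m^2\Big)^{1/2}.$$

**Proof** Let $p$ be uniform on $\mathcal X=[0,1)$. For $j\ge1$, let $\psi_j(x)\in\mathbb R^{2^j}$ be the indicator vector of the dyadic interval of length $2^{-j}$ containing $x$. Put $\phi=\bigoplus_jb_j\psi_j$, where the $b_j\ge0$ are defined by $\sum_{i\ge j}b_i^2=a_{2^j-2}^2$. The first $j-1$ components take at most $2^{j-1}$ joint values. Hence $d_m\le a_{2^j-2}\le a_m$ for $2^{j-1}-1\le m\le2^j-2$.

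If $n_I(t)$ counts the first $t$ points that lie in $I$, then

$$t^2\mathcal E_t^2=\sum_jb_j^2\sum_{|I|=2^{-j}}\big(n_I(t)-t2^{-j}\big)^2.$$

Let $2^J\le T<2^{J+1}$ and average over $1\le t\le2^J$. For $j\le J$, at least half of the numbers $t2^{-j}$ have distance at least $1/4$ from the integers. The inner sum then has average at least $2^j/32$. For $j>J$, the inner sum is at least $t-t^22^{-j}\ge t/2$. So the average of $t^2\mathcal E_t^2$ is at least

$$\frac1{32}\sum_jb_j^2\,2^{\min(j,J+1)}\ge\frac1{32}\sum_{j=1}^{J+1}2^{j-1}a_{2^j-2}^2\ge\frac1{64}\sum_{m<T}a_m^2.$$

The maximum is at least the average. ■

### 3.3 Standard Kernels

Let $\mathcal X\subset\mathbb R^D$ be bounded. Consider a kernel whose RKHS on $\mathbb R^D$ is the Sobolev space of order $s>D/2$, such as a Matérn kernel. The standard error estimate for kernel interpolation on a grid gives $d_m=\mathcal O(m^{1/2-s/D})$ [Wendland, 2005, Chapter 11]. For the Gaussian kernel the widths decay faster than any power. Corollary 3 yields the following rates, with constants independent of $p$.

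**Corollary 9** *For every distribution $p$ on $\mathcal X$ there is one infinite sequence with the error bound below. Reordered herding attains the same bound up to any prescribed horizon.*

| Kernel | $\mathcal E_T$ |
|---|---|
| Gaussian, or Sobolev with $s>D$ | $\mathcal O(1/T)$ |
| Sobolev with $s=D$ | $\mathcal O(\sqrt{\log T}/T)$ |
| Sobolev with $D/2<s<D$ | $\mathcal O(T^{-s/D})$ |

No density or regularity of the support is required.

## 4 DISCUSSION

For a precompact feature set, the interior-point assumption of Chen, Welling and Smola [2010] forces all but finitely many widths to vanish. Once the order of the samples may be chosen, square summability of the widths suffices for the same $\mathcal O(1/T)$ rate. It is also necessary for a constant independent of the target, when samples must lie in the support. For feature sets that are not precompact, such as an entire Hilbert ball, the interior-point assumption can hold although the widths do not decay. The original proposition remains the stronger statement there.

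The procedure is offline, and its polynomial has a high degree. The infinite sequence of Corollary 3(ii) is obtained by compactness. It remains open whether a cheap online rule can attain the bound $\mathcal O(\beta_T/T)$ for all kernels and targets.
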